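# Sparse All-to-All Encode at Constant Cost per Symbol for Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In all-to-all encode, $K$ processors hold $W$ field symbols each and must multiply their data by a matrix that is known in advance. If the matrix has $d$ nonzero entries per row on average, algorithms based on partitioning transmit in the worst case on the order of $\min\{d/\log K,\sqrt K\}$ or more symbols per data symbol. We show that for long packets, linear coding removes the dependence on both $d$ and $K$. Over any field, if $W\ge (dK)^{C(\varepsilon)\log K}$, then every such matrix is computed by two all-to-all exchanges with messages of $(2+\varepsilon)W/K$ symbols. This is about $4$ transmitted symbols per data symbol. For large $d$, $K$ and $W$, the constant $4$ is optimal among linear two-exchange algorithms, and no linear algorithm achieves a constant below $2$. For one-symbol packets, fixed $0<\delta<1$ and large $K$, we compute every matrix with at most $K^{1+\delta}$ nonzero entries at cost $K^{\min\{\delta,1/2\}-c}$, where $c=c(\delta)>0$.

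## I. Introduction

Many of the linear maps applied in decentralized systems are sparse. Examples include low-density generator matrices for networked storage [4] and the adjacency matrices of graph analytics [9]. A sparse matrix needs little arithmetic. However, when its support is an expander, no assignment of the data to the processors keeps the communication low. We study how much communication is needed if the processors may code, using the collective operation of Wang and Raviv [1] with packets of several symbols.

**Definition 1 (Sparse all-to-all encode).** Each of $K\ge2$ processors holds a packet $\mathbf x_k\in\mathbb F^W$, and a matrix $A\in\mathbb F^{KW\times KW}$ is known to all of them. An algorithm *computes* $A$ if, for all inputs, processor $k$ ends with $\widetilde{\mathbf x}_k\in\mathbb F^W$, where
$$(\widetilde{\mathbf x}_1,\ldots,\widetilde{\mathbf x}_K)=(\mathbf x_1,\ldots,\mathbf x_K)\cdot A .$$
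For $d\ge1$, the matrix is *$d$-sparse* if it has at most $dKW$ nonzero entries, in arbitrary positions.

The operation of [1] is the case $W=1$. As in [1], [3], the network is fully connected and synchronous. In one round, a processor sends and receives one message on each of its $p<K$ ports. All algorithms are linear over $\mathbb F$, and local computation is free. There are two cost measures:

- $C_1$: the number of rounds.
- $C_2$: the sum over all rounds of the length of the longest message in the round.

Logarithms are binary, and $[K]=\{1,\ldots,K\}$.

In an *exchange of length $\mu$*, each processor sends a separate message of at most $\mu$ symbols to every other processor. All these messages are prepared before the exchange starts. Performing the $K-1$ cyclic shifts $p$ at a time implements an exchange with $C_1=\lceil (K-1)/p\rceil$ and $C_2\le\mu C_1$. An algorithm is *universal* for a class of matrices if one schedule serves the whole class, and only the coefficients depend on $A$.

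There are two standard ways to compute a sparse matrix. Sending every input wherever it is needed costs about $dW/p$ when the load is balanced. The prepare-and-shoot algorithm of [1], applied to $W\times W$ blocks, ignores sparsity and costs $O(W\sqrt K/p)$. We show that for long packets neither factor, $d$ or $\sqrt K$, is necessary.

### Our Contributions

- We give **spread-and-collect**, a universal algorithm for $d$-sparse matrices over any field. For $W\ge(dK)^{C(\varepsilon)\log K}$, it consists of two exchanges of length $(2+\varepsilon)W/K$. Hence $C_2=O(W/p)$ with an absolute constant (Theorem 1). For fixed $K$, the sparsity $d$ may be a small power of $W$.
- For large $d$, $K$ and $W$, we prove that two exchanges must have total length at least $(4-\varepsilon)W/K$, which matches the algorithm. With any number of rounds, $C_2\ge(2-\varepsilon)W/p$ (Lemmas 2 and 3).
- For $W=1$, fixed $0<\delta<1$ and large $K$, we compute every matrix with at most $K^{1+\delta}$ nonzero entries with $C_1=O(\log^2K)$ and $C_2\le K^{\min\{\delta,1/2\}-c(\delta)}$ (Theorem 2). For fixed $p$, this improves on both standard methods by a power of $K$.

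**Remark 1 (Sparsity is needed).** The counting argument of [1] shows that a universal algorithm for all matrices over $\mathbb F_q$ has $W+pC_2\ge W\sqrt K$. Indeed, each processor forms at most $W+pC_2$ combinations of at most $W+pC_2$ symbols, so $K(W+pC_2)^2\ge K^2W^2$.

## II. Related Works

Wang and Raviv [1] gave a universal algorithm with $C_2=O(\sqrt K)$ for fixed $p$, and faster algorithms for certain Vandermonde and Lagrange matrices. They asked which other matrices admit savings. Their sequel [2] treats Cauchy-like matrices, and handles long packets by applying the same $K\times K$ matrix to every coordinate. For such a matrix $A_0\otimes I_W$, two exchanges of length $\lceil W/K\rceil$ suffice, since each processor can handle one slice of the coordinates. General sparse matrices have no such slices.

Parallel sparse matrix-vector multiplication is usually optimized by graph or hypergraph partitioning [5], [6]. Lower bounds such as [7] assume that the algorithm does not use cancellation. Coded distributed computing [8] and its version for graphs [9] reduce the traffic on a broadcast channel by a factor $r$ when the inputs are stored $r$ times. Here there is no broadcast channel and no free replication. We know of no earlier bound for all sparse matrices that is independent of $d$ and $K$.

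Several of our tools have earlier sources. Alon, Moitra and Sudakov [10] exchange coordinates between two labels in order to construct induced matchings. Lemma 4 is a linear-algebraic counterpart of that idea. Its proof interpolates around the typical weight, as Alman and Williams [11] do for the Walsh–Hadamard matrix. Computing on Reed–Solomon shares follows packed secret sharing [12] and Lagrange coded computing [13]. Lemma 3 uses the leading-coordinate argument of Dvir and Shpilka [14], together with the monotone expanders of Bourgain and Yehudayoff [15].

## III. Lower Bounds

We first record, by a standard counting argument, the limit of algorithms that do not code. In a *partitioning algorithm*, each product $x_iA_{ij}$ is formed at a processor that holds $x_i$. Each transmitted symbol is either an input or a partial sum of such products for a single $j$.

**Lemma 1.** For every integer $d\le KW$, there is a $d$-sparse matrix for which every partitioning algorithm has $W+pC_2=\Omega(W\min\{d/\log K,\sqrt K\})$.

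*Proof.* A processor sees at most $W+pC_2$ inputs and contributes to at most $W+pC_2$ outputs. Hence $K$ combinatorial rectangles with these sides cover the support of $A$.

Let $t=\min\{\sqrt K/3,\ d/(3\log 3K)\}$. We may assume $t\ge1$. Choose a uniformly random support of size $dKW$. A fixed rectangle with sides $\lfloor tW\rfloor$ contains at least $dW$ of its positions with probability at most
$$\binom{dKW}{dW}(t/K)^{2dW}\le(3t^2/K)^{dW}\le3^{-dW}.$$
There are at most $(3K)^{2tW}\le2^{dW}$ such rectangles. So some support cannot be covered by $K$ of them. ∎

The next two bounds allow arbitrary linear coding, and allow the schedule to depend on the matrix.

**Lemma 2.** For every $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. Over any field, for all large $K$ and all $W$, some $d_0$-sparse matrix requires $C_2\ge(2-\varepsilon)W/p$.

*Proof.* Let $\Delta=200/\varepsilon^2$ and $s=\lceil\varepsilon K/8\rceil$. Let $A_0$ be a $K\times K$ zero-one matrix whose entries equal $1$ independently with probability $\Delta/K\le1/2$.

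For a set $\mathcal S$ of size $\lfloor K/2\rfloor$, consider the submatrix with rows in $\mathcal S$ and columns outside $\mathcal S$. If its rank is at most $|\mathcal S|-s$, then some $s$ of its rows lie in the span of the others. That span has codimension at least $s$, so for vectors in it, some $s$ coordinates are determined by the rest. A random row therefore belongs to it with probability at most $(1-\Delta/K)^s$.

The probability that this happens for some $\mathcal S$ is at most $4^Ke^{-\Delta s^2/K}=o(1)$. By Markov's inequality, we can fix an $A_0$ with at most $2\Delta K$ ones for which it never happens.

Take $A=A_0\otimes I_W$ and $d_0=2\Delta$. For every $\mathcal S$ as above, at least $(\lfloor K/2\rfloor-s)W$ symbols must leave $\mathcal S$. At most $KpC_2$ symbols are sent in total, and each leaves a random $\mathcal S$ with probability at most $K/(4(K-1))$. Averaging over $\mathcal S$ gives $pC_2\ge(2-\varepsilon/2-o(1))W$. ∎

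For two exchanges, the bound doubles. We use the following theorem [15]. There are absolute constants $D_0$ and $c_0>0$ such that for every large $W$, there are $D_0$ strictly increasing partial maps $\psi$ from $[W]$ to $[W]$ satisfying
$$\Big|\bigcup_\psi\psi(I)\Big|\ge(1+c_0)|I|\qquad\text{whenever }|I|\le W/2 .$$

Fix $\xi>0$. A bounded number of expansion steps takes any set of size at least $\xi W$ to a set of size more than $W/2$, and any two such sets intersect. Composing the maps and their inverses therefore gives $D=D(\xi)$ strictly increasing partial maps $\psi_1,\ldots,\psi_D$ such that
$$|I|,|J|\ge\xi W\quad\Longrightarrow\quad\psi_t(I)\cap J\ne\emptyset\ \text{ for some }t. \tag{1}$$

**Lemma 3.** For every $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. Over any field and for all large $K$ and $W$, some $d_0$-sparse matrix cannot be computed by two exchanges whose lengths satisfy $\mu_1+\mu_2\le(4-\varepsilon)W/K$.

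*Proof.* Put $\beta=\varepsilon/20$, $\xi=\beta^2/2$ and $\Delta=2/\xi^2$, and take the maps in (1).

*The matrix.* Independently give each ordered pair of processors at most one color, choosing each $t\in[D]$ with probability $\Delta/K$. Except with probability at most $D4^Ke^{-2K}=o(1)$, every product of two sets of at least $\xi K$ processors contains every color. Fix such a coloring with at most $2D\Delta K$ colored pairs.

If $(k,l)$ has color $t$, let the $W\times W$ block $A_{kl}$ have ones at the positions $(i,\psi_t(i))$. All other entries of $A$ are zero. Then $A$ is $d_0$-sparse for $d_0=2D\Delta$.

*A cut.* Suppose that two exchanges as in the statement compute $A$. Choose $c_1,c_2\ge\varepsilon/4$ with $\mu_t\le c_tW/K$ and $c_1+c_2=4-\varepsilon/2$. Let $\mathcal S$ consist of $\lfloor Kc_2/(c_1+c_2)\rfloor$ processors, and let $\mathcal R$ be its complement. We have $c_1c_2/(c_1+c_2)\le(c_1+c_2)/4=1-\varepsilon/8$. Hence, for large $K$,
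$$|\mathcal S|,|\mathcal R|\ge\beta K,\qquad|\mathcal S|\mu_1\le(1-\beta)W,\qquad|\mathcal R|\mu_2\le(1-\beta)W .$$

For $k\in\mathcal R$, let $X_k\subseteq\mathbb F^W$ be the space of inputs of $k$ on which all its first-exchange messages to $\mathcal S$ vanish. For $l\in\mathcal S$, let $Y_l\subseteq\mathbb F^W$ be the space of vectors $\mathbf y$ for which the decoding rule for $\langle\widetilde{\mathbf x}_l,\mathbf y\rangle$ gives coefficient zero to all second-exchange symbols from $\mathcal R$. All these spaces have dimension at least $\beta W$.

Give processor $k$ an input $\mathbf x\in X_k$, and give all others zero. After the first exchange, the processors of $\mathcal S$ have seen only zeros. So the only nonzero symbols that $l$ receives come from $\mathcal R$ in the second exchange. Therefore
$$\langle\mathbf xA_{kl},\mathbf y\rangle=0\qquad\text{for all }\mathbf x\in X_k,\ \mathbf y\in Y_l. \tag{2}$$

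*Leading coordinates.* Let $I_k$ be the set of first nonzero positions of vectors in $X_k$. Let $J_l$ be the set of last nonzero positions of vectors in $Y_l$. By Gaussian elimination, $|I_k|,|J_l|\ge\beta W$.

Since $\sum_k|I_k|\ge2\xi KW$, at least $\xi W$ positions lie in at least $\xi K$ of the sets $I_k$. The same holds for the sets $J_l$. By (1), there are two such positions $i,j$ and a color $t$ with $\psi_t(i)=j$. By the choice of the coloring, some pair $(k,l)$ of color $t$ has $i\in I_k$ and $j\in J_l$.

Take $\mathbf x\in X_k$ with first nonzero position $i$, and $\mathbf y\in Y_l$ with last nonzero position $j$. Since $\psi_t$ is increasing,
$$\langle\mathbf xA_{kl},\mathbf y\rangle=\sum_{i'\in\operatorname{dom}\psi_t}x_{i'}\,y_{\psi_t(i')}=x_iy_j\ne0,$$
which contradicts (2). ∎

## IV. Spread and Collect: A Universal Algorithm for Long Packets

The algorithm encodes short chunks of data with a Reed–Solomon code of rate close to $1/2$, and places the shares on random processors. An entry $A_{ij}$ can then be applied locally if the placements for $i$ and $j$ agree in almost all positions. Very few pairs $(i,j)$ have this property. The main step is to show that subtracting a matrix of small rank moves *all* the nonzero entries onto such pairs.

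### A. Moving the Nonzero Entries

Let $\Sigma$ be a finite alphabet with at least two letters, and give $\Lambda=\Sigma^r$ the Hamming distance. Let $T$ be the permutation matrix, indexed by $\Lambda\times\Lambda$, of the map $(\alpha,\gamma)\mapsto(\gamma,\alpha)$.

**Lemma 4.** For every $\eta\in(0,1)$ there is an integer matrix $S$ such that:

1. $S[(\alpha,\gamma),(\alpha',\gamma')]=0$ whenever $\operatorname{dist}(\alpha,\alpha')>\eta r$;
2. over every field, $\operatorname{rank}(T-S)\le2e^{-\eta^2r/2}|\Lambda|^2$.

*Proof.* We work over $\mathbb Q$, since the rank of an integer matrix is no larger over any other field. Let $T_u$ exchange $\alpha_u$ with $\gamma_u$. These involutions act on different tensor factors, and $T=\prod_uT_u$. The $(-1)$-eigenspace of $T_u$ has relative dimension $\theta=(|\Sigma|-1)/(2|\Sigma|)$.

Let $\mathcal V_j$ be the sum of the joint eigenspaces with exactly $j$ eigenvalues equal to $-1$. Its relative dimension is $\Pr[\mathrm{Bin}(r,\theta)=j]$. On $\mathcal V_j$, the matrix $T$ acts as $(-1)^j$, and
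$$G_t=\sum_{|I|=t}\ \prod_{u\in I}(T_u-1)\qquad\text{acts as}\qquad(-2)^t\binom jt .$$

Put $w=\lfloor\eta r\rfloor$ and $j_0=\lceil\theta r-\eta r/2\rceil$. If $|j-\theta r|\le\eta r/2$, then $0\le j-j_0\le w$. For these $j$, the binomial theorem and Vandermonde's identity give
$$(-1)^j=(-1)^{j_0}\sum_{s=0}^w(-2)^s\binom{j-j_0}s=\sum_{t=0}^wa_t(-2)^t\binom jt,$$
where $a_t=(-1)^{j_0}\sum_{s=t}^w(-2)^{s-t}\binom{-j_0}{s-t}$ is an integer.

Set $S=\sum_{t\le w}a_tG_t$. It is a combination of products of at most $w$ of the $T_u$, which proves the first claim. It agrees with $T$ on every $\mathcal V_j$ with $|j-\theta r|\le\eta r/2$, so Hoeffding's inequality proves the second. ∎

Now give each row and each column of a matrix $A$ a label in $\Lambda$. The *cell* $A_{\alpha,\gamma}$ is obtained by keeping the entries with row label $\alpha$ and column label $\gamma$, and zeroing the others. If every cell has rank at most $\rho$, we can write
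$$A_{\alpha,\gamma}=P_{\alpha,\gamma}\,Q_{\gamma,\alpha} \tag{3}$$
with inner dimension $\rho$. Here $P_{\alpha,\gamma}$ is supported on the rows labelled $\alpha$, and $Q_{\gamma,\alpha}$ on the columns labelled $\gamma$.

**Lemma 5.** If all cells have rank at most $\rho$, then $A=B+L$, where $\operatorname{rank}L\le2\rho e^{-\eta^2r/2}|\Lambda|^2$, and $B_{ij}=0$ unless the labels of $i$ and $j$ are within distance $\eta r$.

*Proof.* Let $P$ be the block row formed by the $P_{\alpha,\gamma}$, and $Q$ the block column formed by the $Q_{\alpha,\gamma}$. By (3), $A=P(T\otimes I_\rho)Q$. Put
$$B=P(S\otimes I_\rho)Q,\qquad L=P((T-S)\otimes I_\rho)Q .$$
The product $P_{\alpha,\gamma}Q_{\alpha',\gamma'}$ is supported on rows labelled $\alpha$ and columns labelled $\alpha'$. Both claims now follow from Lemma 4. ∎

Random labels make the rank of every cell small, whatever the support of the matrix.

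**Lemma 6.** Let $A$ have at most $N$ nonzero entries, and divide its rows and its columns into chunks of size at most $m$. Suppose that every label is uniform in a finite set $\Lambda$, and that the labelings of the different chunks are mutually independent. With probability at least $1-|\Lambda|^{-2}$, every cell has rank at most
$$2m\left(6N/|\Lambda|^2+4\log|\Lambda|\right).$$

*Proof.* Call a set of nonzero entries *separated* if no two of them share a row chunk or a column chunk. Let $s=\lceil6N/|\Lambda|^2+4\log|\Lambda|\rceil$. A given cell contains a separated set of size $s$ with probability at most
$$\binom Ns|\Lambda|^{-2s}\le(e/6)^s\le|\Lambda|^{-4}.$$
So with the stated probability, no cell contains one.

In that case, take a maximal separated set in a cell. Its row and column chunks cover all nonzero entries of the cell, and consist of at most $2m(s-1)$ rows and columns in total. This bounds the rank. ∎

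### B. The Algorithm

Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/10$ and $N=dKW$. Choose an integer $r$, not divisible by the characteristic of $\mathbb F$, with $C'\log(dK)\le r\le C'\log(dK)+2$. Suppose that $W\ge(dK)^{C\log K}$. Taking $C'$ and then $C$ large enough, in terms of $\varepsilon$ alone, ensures
$$24r^3dK^2e^{-\eta^2r/2}\le\eta,\qquad W\ge16r^4K^{2r+2}/\eta^2. \tag{4}$$
Let $m=\lceil(r-\lfloor\eta r\rfloor)/2\rceil$. Then
$$2m-1\le r-\lfloor\eta r\rfloor,\qquad r/m\le2/(1-\eta). \tag{5}$$

Let $\zeta$ be a primitive $r$-th root of unity. The field $\mathbb E=\mathbb F(\zeta)$ is a Galois extension of $\mathbb F$ of degree $\kappa\le r$. We regard $\kappa$ symbols of $\mathbb F$ as one element of $\mathbb E$. After padding with zeros, each input packet and each output packet consists of $h=\lceil W/(\kappa m)\rceil$ *chunks* of $m$ such elements. An element is indexed by a pair $(c,a)$, where $c$ is its chunk and $0\le a<m$.

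By the linear independence of automorphisms, every $\mathbb F$-linear map $\mathbb E\to\mathbb E$ is an $\mathbb E$-linear combination of the maps $\sigma\in\operatorname{Gal}(\mathbb E/\mathbb F)$. Hence the required output has the form
$$\widetilde x_j=\sum_\sigma\sum_i\sigma(x_i)A^{(\sigma)}_{ij}, \tag{6}$$
where each $A^{(\sigma)}$ is a matrix over $\mathbb E$ with at most $N$ nonzero entries.

For every input or output chunk $c$ and every $u\in\mathbb Z_r$, choose a *host* $\varphi(c,u)\in[K]$ uniformly and independently. For each $\sigma$, define the unit $g_\sigma\in\mathbb Z_r$ by $\sigma(\zeta^{g_\sigma})=\zeta$. Label row $(c,a)$ and column $(c',a')$ of $A^{(\sigma)}$ by
$$\big(\varphi(c,a+g_\sigma u)\big)_{u\in\mathbb Z_r}\qquad\text{and}\qquad\big(\varphi(c',a'+u)\big)_{u\in\mathbb Z_r}, \tag{7}$$
respectively. These labels are uniform in $\Lambda=[K]^r$, and are independent across chunks.

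Apply Lemmas 5 and 6 for every $\sigma$. With probability at least $1-r4^{-r}\ge3/4$, we obtain decompositions $A^{(\sigma)}=B^{(\sigma)}+L^{(\sigma)}$ that satisfy, by (4),
$$\kappa\sum_\sigma\operatorname{rank}L^{(\sigma)}\le24r^3Ne^{-\eta^2r/2}+16r^4K^{2r}\log K\le\frac{2\eta W}K. \tag{8}$$
The hosts and the decompositions are fixed before any data is seen.

**Spread phase.** For each input chunk $c$, its owner finds the polynomial $f_c$ of degree less than $m$ with $f_c(\zeta^a)=x_{c,a}$ for $0\le a<m$. It sends $f_c(\zeta^u)$ to $\varphi(c,u)$, for every $u\in\mathbb Z_r$.

In addition, fix rank factorizations $L^{(\sigma)}=U^{(\sigma)}R^{(\sigma)}$. Each processor sends all others the contribution of its own inputs to each vector $\sigma(\mathbf x)U^{(\sigma)}$, where $\sigma$ acts entrywise. After this exchange, every processor can evaluate $\sum_\sigma\sigma(\mathbf x)L^{(\sigma)}$.

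**Collect phase.** For each output chunk $c'$ and each $u\in\mathbb Z_r$, the host $\varphi(c',u)$ computes one element $y_{c',u}\in\mathbb E$ and sends it to the owner of $c'$. Let $\Phi_0,\ldots,\Phi_{m-1}$ be the Lagrange polynomials for the points $\zeta^0,\ldots,\zeta^{m-1}$. For position $b$ of the chunk, the owner computes
$$\sum_{u\in\mathbb Z_r}y_{c',u}\,\Phi_b(\zeta^u). \tag{9}$$
It then adds the low-rank term from the spread phase.

**Lemma 7.** The hosts can compute the $y_{c',u}$, linearly over $\mathbb F$, so that (9) equals entry $(c',b)$ of $\sum_\sigma\sigma(\mathbf x)B^{(\sigma)}$.

*Proof.* Start with all $y_{c',u}=0$, and treat each nonzero entry $B^{(\sigma)}_{ij}$ in turn. Write $i=(c,a)$ and $j=(c',a')$.

By Lemma 5 and (5), the two labels in (7) agree on a set $\Omega$ of at least $2m-1$ positions. By interpolation, there are $\lambda_u\in\mathbb E$ such that
$$\sum_{u\in\Omega}\lambda_uF(\zeta^u)=F(1)\qquad\text{whenever }\deg F\le2m-2 .$$

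Let $f_c^\sigma$ be $f_c$ with $\sigma$ applied to its coefficients, and put $G(z)=f_c^\sigma(\sigma(\zeta^a)z)$. Then $\deg G<m$, and
$$G(1)=\sigma(x_i),\qquad G(\zeta^u)=\sigma\big(f_c(\zeta^{a+g_\sigma u})\big).$$
For $u\in\Omega$, the processor that received $f_c(\zeta^{a+g_\sigma u})$ is also the host of $y_{c',a'+u}$. It adds $\lambda_uB^{(\sigma)}_{ij}G(\zeta^u)$ to that element. This changes (9) by
$$B^{(\sigma)}_{ij}\sum_{u\in\Omega}\lambda_uG(\zeta^u)\Phi_b(\zeta^{a'}\zeta^u)=B^{(\sigma)}_{ij}\,\sigma(x_i)\,\Phi_b(\zeta^{a'}),$$
because $G(z)\Phi_b(\zeta^{a'}z)$ has degree at most $2m-2$. The right side equals $\sigma(x_i)B^{(\sigma)}_{ij}$ if $b=a'$, and zero otherwise. ∎

By (6), the algorithm computes $A$. It remains to bound the lengths of the messages.

**Lemma 8.** For some choice of hosts, both exchanges have length at most $(2+\varepsilon)W/K$.

*Proof.* Fix an ordered pair of processors and one of the two phases. The number of elements $f_c(\zeta^u)$ or $y_{c',u}$ sent between them is binomial with mean $hr/K\ge W/(rK)$. By Chernoff's bound and (4), it exceeds $(1+\eta)hr/K$ with probability at most $e^{-\eta^2W/(3rK)}\le1/(8K^2)$.

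Thus, with probability at least $1/2$, inequality (8) holds and none of these counts is too large. By (4) and (5),
$$\kappa hr\le Wr/m+r^2\le\left(\frac2{1-\eta}+\eta\right)W .$$
So every message has at most
$$\left[(1+\eta)\left(\frac2{1-\eta}+\eta\right)+2\eta\right]\frac WK\le(2+\varepsilon)\frac WK$$
symbols of $\mathbb F$. ∎

Padding all messages to the same length makes the schedule independent of $A$. We have proved the following.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Over any field, if $W\ge(dK)^{C\log K}$, then spread-and-collect computes every $d$-sparse matrix by two exchanges of length at most $(2+\varepsilon)W/K$. In particular,
$$C_1=2\left\lceil\frac{K-1}p\right\rceil,\qquad C_2\le(4+2\varepsilon)\frac WK\left\lceil\frac{K-1}p\right\rceil .$$

**Remark 2.** Let $W\to\infty$ first, and then $d,K\to\infty$. By Lemma 3, the optimal worst-case total length of two exchanges is $(4+o(1))W/K$. If also $p=o(K)$, then by Lemma 2 the algorithm is within a factor $2+o(1)$ of the optimal $C_2$ among all linear algorithms. It does not minimize $C_1$, but its $C_1$ does not grow with $W$.

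**Remark 3 (Shallow circuits).** The theorem extends to any matrix computed by a linear circuit of depth $D$ with at most $dKW$ wires, provided that $W\ge(dK)^{C(\varepsilon)D\log K}$. This uses the usual gate-removal argument. Put $\Delta=dK^2/\varepsilon$. At most $\varepsilon W/K$ gates have fan-in above $\Delta$. Each output is a combination of their values and of at most $\Delta^D$ inputs. So the matrix is $\Delta^D$-sparse up to a term of rank at most $\varepsilon W/K$, and that term adds at most $\varepsilon W/K$ to the length of the first exchange.

## V. Bundle and Relay: An Algorithm for One-Symbol Packets

We return to the case $W=1$ of [1], where a processor cannot hold a chunk. Fix $\delta\in(0,1)$, and let $A$ be a $K\times K$ matrix with at most $N=\lfloor K^{1+\delta}\rfloor$ nonzero entries. In this section $K$ is large, constants may depend on $\delta$, and only one port is used.

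### A. Computing a Tiled Matrix

An *$(a,V)$-tiling* of a matrix is a cover of its support by rectangles $I\times J$ with $|I|,|J|\le a$ and $\sum(|I|+|J|)\le V$.

**Lemma 9.** Suppose that $M$ has an $(a,V)$-tiling, and that each processor holds at most $\lceil V/K\rceil$ entries of $\mathbf z$ and wants at most $\lceil V/K\rceil$ entries of $\mathbf zM$. Then $\mathbf zM$ can be computed with $C_1=O(\log^2K)$ and $C_2=O((a+V/K)\log^2K)$.

*Proof.* First consider a routing task in which each processor sends and receives at most $t$ symbols. Let $K'$ be the largest power of two not exceeding $K$. Each processor beyond the first $K'$ delegates its traffic to a distinct partner among them. By König's edge-coloring theorem, the traffic splits into at most $2t$ partial permutations. Route these simultaneously through a Beneš network [16] on the $K'$ processors. This takes $O(\log K)$ rounds with messages of length $O(t)$.

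Now assign the rectangles greedily, so that each processor receives rectangles of total size at most $V/K+2a$. Assign each nonzero entry to one rectangle that contains it. Deliver each entry of $\mathbf z$ to the processors that need it by repeated doubling. This consists of $\lceil\log K\rceil$ routing tasks with $t=O(a+V/K)$. Each processor then forms its partial sums, and these are combined by the reverse procedure. ∎

### B. The Case $\delta\le1/2$

We write $A$ in terms of a permutation of about $N$ wires, and use Lemma 4 to avoid ever transmitting the values on all the wires.

**Bundle phase.** Let $r=\lfloor(\delta/6)\log K\rfloor$ and $b=2^r$. Divide the nonzero entries of each row into bundles with $b$ slots, and do the same for each column. There are at most $N/b+K\le2N/b$ bundles of each kind. Add empty bundles until there are $2^\ell$ of each kind, where $2N/b\le2^\ell\le4N/b$.

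A *wire* is a pair $(v,s)\in\mathbb F_2^\ell\times\mathbb F_2^r$, consisting of a bundle and a slot. We have
$$A=X\,R_0\,\Pi\,U_*\,Y,$$
where the factors act as follows:

- $X$ copies each input to its row bundles.
- $R_0$ multiplies the value of a bundle by the entries in its slots, giving zero in empty slots.
- $\Pi$ is a permutation of the wires that takes the row slot of each entry to its column slot.
- $U_*$ sums the slots of each column bundle.
- $Y$ sums the bundles of each column.

Both $X$ and $Y$ have $(1,2^{\ell+1})$-tilings. The bundle phase computes $\mathbf z_0=\mathbf xX$.

**Relay phase.** A permutation of a product of $h$ sets is a composition of $2h-1$ permutations, each of which changes only one coordinate [16]. Apply this to $\Pi$, taking as coordinates the slot and $\lceil\ell/r\rceil$ groups of at most $r$ bits of $v$.

For a set $J$ of $r$ bit positions, let $T_J$ exchange $v_J$ with $s$. A permutation that changes only bits of $v_J$ equals $T_JDT_J$, where $D$ changes only the slot. Thus
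$$\Pi=D_0T_{J_1}D_1\cdots T_{J_n}D_n,$$
where every $D_t$ preserves $v$. Since $\ell/r$ is bounded and $T_J^2=1$, we may take $n$ to depend on $\delta$ only.

Let $h_2$ be the binary entropy function, and put $c_{n+1}=1$. For $t=n,\ldots,1$, choose $\eta_t\in(0,1/2)$ and $c_t$ so that
$$h_2(\eta_t)\le\frac{c_{t+1}}{2n},\qquad c_t=\frac{\eta_t^2}2 .$$
Then $0<c_1\le\cdots\le c_{n+1}$.

Let $H_t\subseteq\mathbb F_2^\ell$ be the subspace of vectors supported on $J_t$. Apply Lemma 4, with $\Sigma=\mathbb F_2$ and $\eta=\eta_t$, on each coset of $H_t$. This gives $T_{J_t}=S_t+U_tR_t$ with two properties.

- The matrix $S_t$ shifts $v$ only by elements of a Hamming ball $\Gamma_t$ of size at most $b^{h_2(\eta_t)}$.
- The matrices $U_t$ and $R_t$ are block diagonal with respect to the cosets of $H_t$. Each coset carries at most $2e^{-c_tr}b^2\le b^{2-c_t}$ inner coordinates.

Put $U_{n+1}=U_*$, $H_0=H_{n+1}=\{0\}$ and $c_0=1$. For $1\le t\le n+1$, let $\mathbf w_{t-1}$ be the vector of wire values just after $D_{t-1}$, and let $\mathbf z_t=\mathbf w_{t-1}U_t$. Then $\mathbf w_0=\mathbf z_0R_0D_0$ and $\mathbf w_t=\mathbf w_{t-1}S_tD_t+\mathbf z_tR_tD_t$. Eliminating the wire values gives
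$$\mathbf z_t=\sum_{u<t}\mathbf z_uM_{u,t},\qquad M_{u,t}=R_uD_u(S_{u+1}D_{u+1})\cdots(S_{t-1}D_{t-1})U_t. \tag{10}$$
The processors compute $\mathbf z_1,\ldots,\mathbf z_{n+1}$ by (10), keeping each vector evenly distributed. They output $\mathbf z_{n+1}Y=\mathbf xA$.

**Lemma 10.** Every $M_{u,t}$ has a $(b^3,\,8Nb^{-c_1/2})$-tiling.

*Proof.* Let $H=H_u+H_t$, so that $|H|\le b^2$. A coset of $H$ carries at most $b^{1-c_u}|H|$ coordinates of $\mathbf z_u$, and at most $b^{1-c_t}|H|$ coordinates of $\mathbf z_t$.

By (10), the rows carried by one coset have nonzero entries only in the columns carried by its translates under $\Gamma_{u+1}+\cdots+\Gamma_{t-1}$. The number of these translates is at most
$$\prod_{1\le j<t}b^{h_2(\eta_j)}\le b^{c_t/2}.$$
So we may use one rectangle per coset, with both sides at most $b^{1-c_1/2}|H|\le b^3$. There are $2^\ell/|H|$ cosets, and the total size is at most $2^{\ell+1}b^{1-c_1/2}\le8Nb^{-c_1/2}$. ∎

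The algorithm applies Lemma 9 a bounded number of times. Since $b^3\le K^{\delta/2}$ and $b\ge K^{\delta/6}/2$, it has $C_1=O(\log^2K)$ and
$$C_2=O\big((K^{\delta/2}+K^{\delta-\delta c_1/12})\log^2K\big). \tag{11}$$

### C. Generalization to $\delta>1/2$

For denser matrices we replace Lemma 4 by the following result [10, Theorem 2.6]. For every $\varepsilon>0$, there are $f\in(0,1)$ and an integer $C$ with this property. For all large even $k$, some graph on $\nu=C^k$ vertices misses at most $\nu^{2-f}$ edges, and its edges can be partitioned into at most $\nu^{1+\varepsilon}$ induced matchings.

**Lemma 11.** There is a $c'=c'(\delta)>0$ such that $A$ can be computed with $C_1=O(\log^2K)$ and $C_2=O(K^{(1-c')/2}\log^2K)$.

*Proof.* Choose $\varepsilon$ with $(1+\delta)(1+\varepsilon)<2$, and take such a graph with $\nu^4=\Theta(N)$. Label the rows and columns independently and uniformly from $\Lambda=[\nu]^2$. By Lemma 6 with $m=1$, and by Chernoff's bound, we can fix labels with two properties. Every cell has rank at most $\rho=O(\log K)$. Each value of either label coordinate occurs on at most $2K/\nu$ rows and at most $2K/\nu$ columns.

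Call $(\alpha,\gamma)$ *good* if both $\alpha_1\gamma_1$ and $\alpha_2\gamma_2$ are edges. Classify the good pairs by the two matchings that contain these edges. If $(\alpha,\gamma)$ and $(\alpha',\gamma')$ are distinct pairs in one class, then $(\alpha,\gamma')$ is not good, because the matchings are induced and the graph has no loops. Using (3), put
$$L=\sum_{\text{classes }\mathcal C}\Big(\sum_{(\alpha,\gamma)\in\mathcal C}P_{\alpha,\gamma}\Big)\Big(\sum_{(\alpha,\gamma)\in\mathcal C}Q_{\gamma,\alpha}\Big).$$
Then $A-L$ vanishes on all good cells. Its support is therefore covered by at most $6\nu^{2-f}$ rectangles with sides at most $2K/\nu$, one for each label coordinate and each non-adjacent ordered pair of vertices. Also, $\operatorname{rank}L\le\rho\nu^{2+2\varepsilon}$.

Choose $c'\in(0,1/2)$ such that $\operatorname{rank}L\le K^{1-c'}$ and $\nu^{-f}\le K^{-c'}$ for large $K$. Put $a=\lfloor K^{(1-c')/2}\rfloor$, and note that $a\le K/\nu$ and $a\le K^{1-c'}$. Cut the above rectangles, and the two factors in a rank factorization of $L$, into pieces with sides at most $a$. Each of the three resulting tilings has total size $O(K^{2-c'}/a)=O(Ka)$. Three applications of Lemma 9 complete the proof. ∎

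Combining (11) with Lemma 11 gives the following.

**Theorem 2.** For every $\delta\in(0,1)$ there is a $c>0$ with the following property. Over any field, for $W=1$ and all large $K$, every $K\times K$ matrix with at most $K^{1+\delta}$ nonzero entries can be computed, using one port, with
$$C_1=O(\log^2K),\qquad C_2\le K^{\min\{\delta,\,1/2\}-c}.$$

**Remark 4.** For fixed $p$, Lemma 1 shows that partitioning algorithms need $C_2\ge K^{\min\{\delta,1/2\}-o(1)}$ in the worst case. Coding therefore lowers the exponent at every polynomial sparsity. The value of $c$ given by the proof is very small, and we do not claim that it is optimal.

## VI. Discussion and Future Work

For long packets, the worst-case cost of sparse all-to-all encode is asymptotically $4$ transmitted symbols per data symbol with two exchanges. With unrestricted rounds it lies between $2$ and $4$, and its exact value remains open. It is also open whether a constant cost is possible when $W$ is a fixed polynomial in $d$ and $K$. For $W=1$, the natural target is $C_2=K^{\delta/2+o(1)}$, which would extend the square-root cost in [1] to all sparsities. Finally, our algorithms trade local computation for communication, and we have made no attempt to minimize the former.

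## References

[1] C. Wang and N. Raviv, "All-to-all encode in synchronous systems," *IEEE Information Theory Workshop*, 2022. arXiv:2205.05183.

[2] C. Wang and N. Raviv, "On the encoding process in decentralized systems," arXiv:2408.15203.

[3] J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, and D. Weathersby, "Efficient algorithms for all-to-all communications in multiport message-passing systems," *IEEE Trans. Parallel Distrib. Syst.*, 1997.

[4] A. G. Dimakis, V. Prabhakaran, and K. Ramchandran, "Decentralized erasure codes for distributed networked storage," *IEEE Trans. Inf. Theory*, 2006.

[5] Ü. V. Çatalyürek and C. Aykanat, "Hypergraph-partitioning-based decomposition for parallel sparse-matrix vector multiplication," *IEEE Trans. Parallel Distrib. Syst.*, 1999.

[6] R. H. Bisseling, *Parallel Scientific Computation*, 2nd ed., Oxford University Press, 2020.

[7] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari, "Optimal sparse matrix dense vector multiplication in the I/O-model," *Theory Comput. Syst.*, 2010.

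[8] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," arXiv:1604.07086.

[9] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Coded computing for distributed graph analytics," arXiv:1801.05522.

[10] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253.

[11] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," *STOC*, 2017.

[12] M. Franklin and M. Yung, "Communication complexity of secure computation," *STOC*, 1992.

[13] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[14] Z. Dvir and A. Shpilka, "Towards dimension expanders over finite fields," *Combinatorica*, 2011.

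[15] J. Bourgain and A. Yehudayoff, "Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders," *Geom. Funct. Anal.*, 2013.

[16] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
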